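# AUXILIARY VARIABLES VERSUS INEQUALITIES IN LINEAR FORMULATIONS OF A CLASS OF BILINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $x,y$ range over rectangles in $\operatorname{int}\mathbb R^n_+$, $\mathbb R^n_+$ respectively, and let $y$ satisfy $r$ side constraints $\alpha\le Dy\le\beta$. We ask how many linear inequalities are needed, in the worst case, to describe the attainable products $z_i=x_iy_i$ with $k$ auxiliary variables. For fixed $r$ and $k$ the answer is $2^{n/(\lfloor k/r\rfloor+1)+o(n)}$. For one-sided constraints $Dy\ge\alpha$ in which no column of $D$ has entries of both signs, it is $\Theta(2^{rn/(r+k)})$. For $r\le n$, formulations of polynomial size need $\Theta(\min\{n,rn/\log n\})$ auxiliary variables in the worst case.*

**Key words.** Bilinear programming, extended formulation, auxiliary variables, lower bound.

## 1. INTRODUCTION

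Consider the problem

$$
\begin{aligned}
(P)\quad&\text{Minimize } c^Tz,\\
&\text{subject to } z\in S,\quad z_i=x_iy_i\ (i=1,\dots,n),\\
&\qquad a\le x\le A,\quad b\le y\le B,\quad \alpha\le Dy\le\beta .
\end{aligned}
$$

Here $S$ is a polyhedron, $0<a\le A$, $0\le b\le B$, and $D$ is an $r\times n$ matrix with columns $d_i$. Some of the bounds $\alpha\le\beta$ may be absent.

For $r=1$, Thieu [8] turned (P) into a linear program in $z$ alone, with up to $2^{n+1}$ new inequalities. He also remarked, for $b>0$, that keeping $y$ gives a linear program with $n$ auxiliary variables and $O(n)$ new inequalities. He preferred the first program, partly because it has half as many variables. This suggests asking what lies between the two: how many inequalities are needed when $k$ auxiliary variables are allowed?

The answer depends on the signs of the side constraints. Call them *monotone* if they have the form $Dy\ge\alpha$ and no column of $D$ has entries of both signs. Packing systems and covering systems are examples. For fixed $r,k$ we shall prove that the worst-case number of inequalities is

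$$
2^{\,n/(\lfloor k/r\rfloor+1)+o(n)}\ \text{ in general},\qquad
\Theta\big(2^{\,rn/(r+k)}\big)\ \text{ in the monotone case}.
$$

Thus in general the exponent improves only when a full block of $r$ variables is added. In the monotone case every variable improves it, because one variable can serve all $r$ constraints at once. For $r=1$ and $1\le k<n$, $n\ge3$, we find the number exactly for a one-sided constraint, and within a factor 2 for the problem of [8].

Hidden convexity in problems with bilinear terms is studied in [5]. Our general construction is the familiar grouping of summands, as in multicut aggregation [9]. The closest lower bound for linear formulations known to us is the facet count used by Conforti, Di Summa and Faenza [1]: projecting $k$ variables out of $m$ inequalities produces at most about $m^{k+1}$ facets. For (P) this gives at best the exponent $n/(k+1)$, which is smaller than both exponents above whenever $r\ge2$ and $k\ge1$. Emdin, Kulikov, Mihajlin and Slezkin [3] proved a Boolean counterpart of the case $r=1$, for encodings of parity, up to a factor $O(n)$. Our counting of subcubes resembles theirs. To pass the exponent $n/(k+1)$ we combine it with rank arguments involving several facets at once.

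Section 2 contains the constructions. The lower bounds are proved in Section 3 for monotone constraints and in Section 4 for general ones.

## 2. LINEAR PROGRAMMING FORMULATIONS OF (P)

Let $\Omega$ be the set of $z$ for which some $x,y$ satisfy all constraints of (P) other than $z\in S$. It lies in $Z=\{z:a_ib_i\le z_i\le A_iB_i\}$. For $z\in Z$, the values $y_i\in[b_i,B_i]$ with $z_i\in[a_iy_i,A_iy_i]$ form the nonempty interval with ends

$$
\underline y_i(z_i)=\max\{b_i,z_i/A_i\},\qquad \overline y_i(z_i)=\min\{B_i,z_i/a_i\}.
$$

Hence

$$
\Omega=\{z\in Z:\ \underline y(z)\le y\le\overline y(z),\ \alpha\le Dy\le\beta\ \text{ for some } y\}. \tag{1}
$$

A *$k$-formulation of size $m$* is a list of affine functions $s_1,\dots,s_m$ such that

$$
\Omega=\{z\in Z:\ s_1(z,u)\ge0,\dots,s_m(z,u)\ge0\ \text{ for some } u\in\mathbb R^k\}.
$$

It turns (P) into a linear program for every $c$ and $S$. The bounds $z\in Z$ are not counted. For instance, (1) gives an $n$-formulation of size at most $4n+2r$.

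Let $M(n,r,k)$ be the least $m$ such that every instance has a $k$-formulation of size at most $m$. Define $M^+(n,r,k)$ in the same way for monotone instances. Throughout, $\log$ denotes the logarithm to base 2.

**Theorem 1.** *Let $g=\lfloor k/r\rfloor+1$ and $\nu=\lceil n/g\rceil$. Then*

$$M(n,r,k)\le 2g\binom{\nu+r}{r-1}2^\nu .$$

*Proof.* As $y$ is bounded, we may take $\alpha,\beta$ finite. Split the indices into groups $G_1,\dots,G_g$ of size at most $\nu$, and put $K_h(z)=\sum_{i\in G_h}[\underline y_i,\overline y_i]\,d_i$. By (1), a point $z\in Z$ lies in $\Omega$ if and only if there are $u^2,\dots,u^g\in\mathbb R^r$ with

$$
u^h\in K_h(z)\quad(h\ge2),\qquad -u^2-\dots-u^g\in K_1(z)-[\alpha,\beta].
$$

This uses $r(g-1)\le k$ variables.

The $h$-th of these $g$ sets is a sum of segments, possibly of length zero, parallel to the vectors $d_i$ $(i\in G_h)$ and the $r$ unit vectors. It is described by its supporting inequalities in the directions $\pm\lambda$, where $\lambda$ is normal to a hyperplane spanned by $r-1$ of these vectors. Indeed, these directions include all facet normals when the lengths are positive, and the other cases follow by letting lengths decrease to zero.

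The support value in direction $\lambda$ is a constant plus a sum of terms $(\lambda^Td_i)\overline y_i$, where $\lambda^Td_i\ge0$, and $(\lambda^Td_i)\underline y_i$, where $\lambda^Td_i<0$. Each term is the minimum of two affine functions of $z_i$. Each direction therefore gives at most $2^\nu$ linear inequalities. □

For monotone constraints we replace grouping by a sparse decomposition of the matrix.

**Lemma 1.** *Let $D\ge0$ be an $r\times n$ matrix and $\nu=\lceil rn/(r+k)\rceil$. There are nonnegative matrices $W,U,V$ of sizes $r\times n$, $r\times k$, $k\times n$ such that $D=W+UV$ and each row of $W$ and of $V$ has at most $\nu$ nonzero entries.*

*Proof.* We first describe one elimination step. Let $H\ge0$ be a matrix, and let nonnegative integers $n_l$, one for each row, add up to the number of its columns. We claim that there are vectors $\xi,\eta\ge0$ with $\xi\eta^T\le H$, and an assignment of each column to a row, such that row $l$ receives $n_l$ columns and $\xi_l\eta_i=H_{li}$ whenever column $i$ is assigned to row $l$.

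If $H>0$, consider the transportation problem with costs $\log H_{li}$, row sums $n_l$ and column sums 1. An integral optimal solution gives the assignment, and an optimal dual solution gives $\log\xi_l,\log\eta_i$. For $H\ge0$, approximate $H$ by positive matrices and normalize $\sum_l\xi_l=1$. Then $\eta$ stays bounded, and a convergent subsequence with constant assignment proves the claim.

Now start with $W=D$. We shall make $n-\nu$ cells of each row zero and mark them. List these $r(n-\nu)\le k\nu$ tasks row by row. Cut the list into at most $k$ consecutive batches of length at most $\nu$, as in McNaughton's scheduling rule [6], and treat the batches in order.

Among the rows occurring in a batch, only the first can already contain marked cells, and it contains fewer than $n-\nu$. So we can choose as many columns as the batch has tasks, none containing a marked cell in these rows. Apply the claim to this submatrix of $W$, with $n_l$ the number of tasks of row $l$ in the batch. Extend $\xi,\eta$ by zeros, subtract $\xi\eta^T$ from $W$, and mark the assigned cells. Entries never increase and remain nonnegative, so marked cells remain zero.

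The vectors $\xi$ form the columns of $U$ and the vectors $\eta$ the rows of $V$, with zeros added if there are fewer than $k$ batches. □

**Theorem 2.** $M^+(n,r,k)\le(r+k)\,2^{\lceil rn/(r+k)\rceil}$.

*Proof.* Put $\psi_i=\overline y_i$ if $d_i\ge0$, and $\psi_i=-\underline y_i$ otherwise. One choice of $y\in[\underline y,\overline y]$ maximizes all components of $Dy$. Thus $\Omega=\{z\in Z:|D|\psi(z)\ge\alpha\}$, where $|D|$ is taken entrywise. Write $|D|=W+UV$ by Lemma 1. Since $U\ge0$, the condition on $z$ is equivalent to the existence of $u\in\mathbb R^k$ with

$$
u\le V\psi(z),\qquad W\psi(z)+Uu\ge\alpha. \tag{2}
$$

Each $\psi_i$ is the minimum of two affine functions, and $V,W\ge0$. So each of the $r+k$ rows of (2) amounts to at most $2^\nu$ linear inequalities. □

## 3. LOWER BOUNDS FOR MONOTONE CONSTRAINTS

We begin with a standard fact about projections.

**Lemma 2.** *Let $\Omega$ have dimension $n$, and let $f(z)\ge0$ define a facet of $\Omega$ that meets $\operatorname{int}Z$. In every $k$-formulation, $f$ is identically a positive combination of at most $k+1$ of the $s_j$.*

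*Proof.* Take a point of the facet in $\operatorname{int}Z$, together with a feasible $u$. This pair minimizes $f$ subject to $z\in Z$ and all $s_j\ge0$. The minimum is zero and the bounds of $Z$ are inactive, so duality gives $f=\sum\lambda_js_j$ with $\lambda\ge0$.

The nonnegative multipliers that cancel $u$ form a cone cut out by $k$ equations. Hence $\lambda$ is a sum of vectors of this cone with at most $k+1$ nonzero entries each. They split $f$ into affine functions of $z$ that are nonnegative on $\Omega$. Each vanishes on the facet and so is a nonnegative multiple of $f$. At least one multiple is positive. □

We call the set of indices $j$ in such a combination a *certificate* of $f$. Its functions $s_j$ vanish at every feasible $(z,u)$ with $f(z)=0$.

The following *test instances* will be used twice. Put $N=n-r$ and $p=r+k$. For $i\le N$ take $a_i=1$, $A_i=2$, $b_i=0$, $B_i=1$. Then $(z_i,y_i)$ ranges over the triangle

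$$
z_i/2\le y_i\le\min\{\pi_0(z_i),\pi_1(z_i)\},\qquad\text{where } \pi_0(z_i)=z_i,\quad \pi_1(z_i)=1 .
$$

For the last $r$ indices take $a_i=A_i=1$ and $b_i=0$. There $y_i=z_i$, and we denote these coordinates by $t\in\mathbb R^r$. In a test instance, $z,y,D$ will refer only to the first $N$ indices. The matrix $D$ will be positive, and the upper bounds on $t$ will exceed its row sums. The side constraints will be either $Dy-t\ge0$, which is monotone, or $Dy-t=0$.

Label the vertices $(0,0),(1,1),(2,1)$ of the triangle by $0,*,1$. A word $\sigma\in\{0,*,1\}^N$ determines $z,y$, and hence the point $(z,t)=(z,Dy)\in\Omega$. Given a formulation, fix one feasible $u$ for each word. Write $w(\sigma)=(t,u)\in\mathbb R^p$, and write $s_j(\sigma)$, $f(\sigma)$ for the values of functions at this point. Let $\sigma[i\to\theta]$ be $\sigma$ with its $i$-th letter replaced by $\theta$. For $I\in\{0,1\}^N$, let $O_I$ be the open box $\{z: I_i<z_i<I_i+1 \text{ for all } i\}$.

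**Theorem 3.** *For $n>r$,*

$$
\log M^+(n,r,k)\ \ge\ \frac{r(n-r)}{r+k}-r+1 .
$$

*Consequently $2^{-2r}\le M^+(n,r,k)\,2^{-rn/(r+k)}\le2(r+k)$.*

*Proof.* Choose $D>0$ such that in every real factorization $D=UV$ of inner dimension at most $p$, the matrix $V$ has at least $rN-(r-1)p$ nonzero entries. Such a $D$ exists by a parameter count (compare [4]). Delete the zero columns of $U$ with the corresponding rows of $V$, and rescale so that each remaining column has an entry 1. Fix the positions of these entries and of the nonzero entries of $V$. If $V$ is sparser than stated, $UV$ is a polynomial function of fewer than $rN$ parameters. The excluded matrices thus lie in finitely many proper algebraic sets.

Take a $k$-formulation of size $m$ of the monotone test instance. Its set $\Omega$ is given by $0\le z_i\le2$ and $0\le t\le\sum_i d_i\min\{z_i,1\}$. For $I\in\{0,1\}^N$ and $l=1,\dots,r$ put

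$$
f_{l,I}=\sum_i D_{li}\,\pi_{I_i}(z_i)-t_l .
$$

Letting $z$ range over $O_I$ shows that each $f_{l,I}$ defines a facet meeting $\operatorname{int}Z$, and that the $r$ facets with the same $I$ have a common face of dimension $N$.

Let $J(I)$ be the union of certificates of $f_{1,I},\dots,f_{r,I}$. The $s_j$ with $j\in J(I)$ vanish at all feasible points over the common face. These points form a set of dimension at least $N$ in $\mathbb R^{N+p}$. So these $s_j$ span a space of dimension at most $p$. Let $J_0\subset J(I)$ index a basis of it.

Let $o=(*,\dots,*)$ and define, independently of $I$,

$$
V_{ji}=s_j(o[i\to0])+s_j(o[i\to1]),\qquad R_j=\{i:V_{ji}\ne0\}.
$$

We have $f_{l,I}(o[i\to I_i])=0$ and $f_{l,I}(o[i\to1-I_i])=D_{li}$. Expressing the $f_{l,I}$ in the basis therefore factors $D$ through the rows of $V$ indexed by $J_0$. By the choice of $D$, some $j\in J(I)$ has

$$|R_j|\ge\gamma:=rN/p-r+1.$$

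If $j\in J(I)$, then $s_j(o[i\to I_i])=0$ for all $i$. Hence any two words $I,I'$ with $j\in J(I)\cap J(I')$ agree on $R_j$. An index with $|R_j|\ge\gamma$ thus belongs to at most $2^{N-\gamma}$ of the $2^N$ sets $J(I)$, and $m\ge2^\gamma$. The last assertion follows from $r^2/p\le r$ and Theorem 2. □

**Corollary.** *Fix $C\ge2$. For $1\le r\le n$ and large $n$, let $\kappa$ be the least $k$ with $M(n,r,k)\le n^C$. Then $\kappa=\Theta(\min\{n,rn/\log n\})$, uniformly in $r$. If $r/\log n\to\infty$, then $\kappa=(1-o(1))n$.*

*Proof.* Put $r'=\min\{r,\lfloor\sqrt n\rfloor\}$. Adding zero rows shows that $M(n,r,k)\ge M^+(n,r',k)$. Theorem 3 then gives

$$
\kappa\ge\frac{r'(n-r')}{r'+C\log n}-r',
$$

which implies both lower bounds. By (1), $\kappa\le n$. If $r\le\frac14\log n$, apply Theorem 1 with $g=\lceil n/\lfloor\frac14\log n\rfloor\rceil$ and $k=r(g-1)$. The size is at most $2g\,2^{2\nu+r}\le2n^{7/4}\le n^C$. □

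In particular, once $r$ is much larger than $\log n$, keeping all of $y$ is asymptotically optimal in the worst case. At the other extreme $r=1$, every one-sided constraint is monotone, and there is an exact formula.

**Theorem 4.** *Let $n\ge3$ and $1\le k<n$. Let $\mu$ be the minimum of $2^{n_0}+\dots+2^{n_k}$ over positive integers $n_h$ with sum $n$. Then $M^+(n,1,k)=\mu$ and $\mu\le M(n,1,k)\le2\mu$.*

*Proof.* Split the indices into groups of sizes $n_0,\dots,n_k$. The construction of Theorem 1 gives size $2\mu$. In the one-sided case, use (2) with $U=(1,\dots,1)$, taking for $W$ and the rows of $V$ the restrictions of $|D|$ to the groups. This gives size $\mu$.

Now let $m=M^+(n,1,k)$ and $L\ge1$. Take $a_i=B_i=1$, $b_i=0$, $A_i=L+1$ for all $i$, with the constraint $\sum y_i\ge n-\frac12$. Then $\Omega$ is cut out of $Z$ by

$$
f_I=1-2\sum_{i\in I}(1-z_i)\ge0\qquad(\emptyset\ne I\subset\{1,\dots,n\}).
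$$

Only $f_I$ vanishes at the point of $\operatorname{int}Z$ with coordinates $1-1/(2|I|)$ on $I$ and $1+L/2$ elsewhere. So Lemma 2 applies to each $f_I$.

Following Yannakakis [10], form the matrix with rows $I$ and $2n$ columns whose entries are $f_I(\mathbf 1-e_i/2)$ and $f_I(\mathbf 1+Le_i)/(2L)$, where $e_i$ is the $i$-th unit vector. These points lie in $\Omega$. Evaluating certificates at feasible points over them writes the matrix as $UV$ with $U,V\ge0$, where $U$ has $m$ columns and at most $k+1$ nonzero entries per row.

Rescale so that each nonzero column of $U$ has maximum 1, and replace by zero the rows of $V$ belonging to zero columns. Both factors are then bounded. Letting $L\to\infty$ along a subsequence, we obtain a factorization of the same kind for the matrix whose two columns for $i$ are the indicators of $i\notin I$ and of $i\in I$.

In this factorization, let $J(I)$ be the support of row $I$ of $U$. Let $R_j$ be the set of $i$ such that row $j$ of $V$ is nonzero in a column for $i$. All sets $I$ with $j\in J(I)$ have the same intersection with $R_j$, so there are at most $2^{n-|R_j|}$ of them.

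For each $I$, the at most $k+1$ sets $R_j$ with $j\in J(I)$ cover $\{1,\dots,n\}$. Shrink them to a partition, and refine it to $k+1$ nonempty parts using $2^{h+h'}\ge2^h+2^{h'}$ for $h,h'\ge1$. This shows that $\sum_{j\in J(I)}2^{|R_j|}\ge\mu$. Summing over $I$ gives $m2^n\ge(2^n-1)\mu$. Since $\mu\le2^{n-1}+2<2^n$, we get $m>\mu-1$. □

## 4. LOWER BOUND FOR GENERAL CONSTRAINTS

When $r$ divides $k$, Theorems 1 and 3 give the same exponent. We now show that the exponent of Theorem 1 is the right one for all $k$.

We use the following theorem of Rónyai, Babai and Ganapathy [7]. Given $\ell$ polynomials of degree at most $\Delta$ in $\nu$ variables, record at each point which of them vanish. The number of these *zero patterns* is at most

$$
\binom{\ell\Delta+\nu}{\nu}. \tag{3}
$$

The next lemma is a case of Dudley's packing argument [2].

**Lemma 3.** *For every $p$ and $0<\varepsilon<1$ there is an integer $\chi$ with the following property. Given any $v_1,\dots,v_N\in\mathbb R^p$, call $\{i:\varphi(v_i)\ne0\}$ the support of a linear form $\varphi$. The forms can be coloured with $\chi$ colours so that the supports of two forms of the same colour differ in at most $\varepsilon N$ indices.*

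*Proof.* Take a maximal family of supports differing pairwise in more than $\varepsilon N/2$ indices, and let $\chi'$ be its size. A sample of $\ell=\lceil4\varepsilon^{-1}\ln\chi'\rceil$ independent uniform indices distinguishes all its members with positive probability. By (3), $\chi'\le\binom{\ell+p}{p}$, which bounds $\chi'$ in terms of $p$ and $\varepsilon$. Colour each form by a member of the family nearest to its support. □

Fix $r,k$ and $0<\varepsilon<1$, and take $\chi$ from Lemma 3 with $p=r+k$. By Ramsey's theorem there is $\rho$ such that, whenever the $r$-subsets of a $\rho$-set are coloured with $\chi$ colours, some $2r-1$ elements have all their $r$-subsets of one colour. Put $q=\lceil\rho/\varepsilon\rceil$. Below, $N$ is large and implied constants depend only on $r,k,\varepsilon$.

Split $\{1,\dots,N\}$ into $q$ consecutive *classes* whose sizes differ by at most one. Any $\rho$ classes contain at most $2\varepsilon N$ indices. For $i$ in class $\tau\in\{1,\dots,q\}$ put $d_i=(1,\tau,\dots,\tau^{r-1})^T$. Consider the test instance with $Dy-t=0$, and fix a $k$-formulation of size $m$. Since $D$ has rank $r$, the set $\Omega$ has dimension $N+r$. Write each $s_j$ as an affine function of $z$ plus a linear form $\varphi_j(w)$, where $w=(t,u)$.

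Let $E$ range over the $K=\binom q{r-1}$ sets of $r-1$ classes. Let $\lambda_E\in\mathbb R^r$ be the coefficient vector of the polynomial $\prod_{\tau'\in E}(\tau-\tau')$, and put $\delta_{Ei}=\lambda_E^Td_i$. Then $\delta_{Ei}=0$ exactly when the class of $i$ is in $E$, and $\delta_{Ei}>0$ when it comes after all classes of $E$. For $I\in\{0,1\}^N$ define

$$
f_{E,I}=\sum_{\delta_{Ei}>0}\delta_{Ei}\,\pi_{I_i}(z_i)+\sum_{\delta_{Ei}<0}\delta_{Ei}\,z_i/2-\lambda_E^Tt .
$$

Substituting $t=Dy$ gives

$$
f_{E,I}=\sum_{\delta_{Ei}>0}\delta_{Ei}\big(\pi_{I_i}(z_i)-y_i\big)+\sum_{\delta_{Ei}<0}|\delta_{Ei}|\,(y_i-z_i/2)\ \ge0. \tag{4}
$$

For any $z\in O_I$ we can make all terms zero while the $y_i$ in the classes of $E$ vary in intervals of positive length. Their columns have rank $r-1$. Hence $f_{E,I}$ defines a facet meeting $\operatorname{int}Z$. Fix a certificate $J(E,I)$ for it.

Let $o^E$ be the word with letter $*$ where $\delta_{Ei}\ge0$ and letter $0$ elsewhere. Put

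$$
R(E,j)=\{i:\ \delta_{Ei}\ge0,\ \ s_j(o^E[i\to0])+s_j(o^E[i\to1])>0\}.
$$

Suppose $\delta_{Ei}\ge0$. By (4), $f_{E,I}$ vanishes at the four words

$$
o^E,\qquad o^E[i\to I_i],\qquad I[i\to *],\qquad I, \tag{5}
$$

and equals $\delta_{Ei}$ at $o^E[i\to1-I_i]$. This has three consequences.

(a) If $\delta_{Ei}=0$ and $j\in J(E,I)$, then $i\notin R(E,j)$.

(b) If $\delta_{Ei}>0$, then $i\in R(E,j)$ for some $j\in J(E,I)$.

(c) If $j\in J(E,I)\cap J(E,I')$, then $I$ and $I'$ agree on $R(E,j)$.

A formulation might use its auxiliary variables in unrelated ways for different $E$. The next lemma shows that, for a suitable $I$, one family of vectors nevertheless accounts for all $E$.

**Lemma 4.** *Put $\gamma=\log(2mK)$. There are a word $I\in\{0,1\}^N$, a set $T_0$ of $N-O(\log N)$ indices and vectors $v_1,\dots,v_N\in\mathbb R^p$ such that, for every $E$ and every $j\in J(E,I)$, we have $|R(E,j)|\le\gamma$ and*

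$$
\varphi_j(v_i)\ne0\iff i\in R(E,j)\qquad(i\in T_0,\ \delta_{Ei}\ge0). \tag{6}
$$

*Proof.* By (c), a pair $(E,j)$ with $|R(E,j)|>\gamma$ satisfies $j\in J(E,I)$ for at most $2^{N-\gamma}$ words $I$. There are $mK$ pairs, so at least $2^{N-1}$ words satisfy all the required size bounds. Call these words good.

For $\delta_{Ei}\ge0$ and $\theta\in\{0,1\}$ put

$$
\zeta_{E,i,\theta}=w(o^E[i\to\theta])-w(o^E).
$$

These vectors do not depend on $I$. Let $\Phi=(\Phi_{E,h})$ be an arbitrary array of linear forms on $\mathbb R^p$, indexed by $E$ and $h=1,\dots,k+1$. For each pair $(i,\theta)$ consider the following linear system in $\xi\in\mathbb R^p$:

$$
\Phi_{E,h}(\xi)=\Phi_{E,h}(\zeta_{E,i,\theta})\quad\text{for all } h \text{ and all } E \text{ with } \delta_{Ei}\ge0. \tag{7}
$$

Its solvability is determined by which minors of its augmented matrix vanish. Over all $(i,\theta)$, these minors are $O(N)$ polynomials of degree at most $p+1$ in the $K(k+1)p$ coefficients of $\Phi$. By (3), there are only $N^{O(1)}$ possibilities for the set of pairs $(i,\theta)$ for which (7) is solvable.

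Let $\Phi(I)$ list, for each $E$, the forms $\varphi_j$ with $j\in J(E,I)$, with repetitions if necessary. For $\Phi=\Phi(I)$ and $\theta=I_i$, system (7) has the solution

$$\xi=w(I)-w(I[i\to *]).$$

Indeed, each $s_j$ concerned vanishes at the four words (5), and $z$ changes from the first word to the second by the same vector as from the third to the fourth.

By the pigeonhole principle there is a family $\mathcal I$ of at least $2^N/N^{O(1)}$ good words whose arrays have the same set of solvable systems. At most $O(\log N)$ coordinates are constant on $\mathcal I$. Let $T_0$ consist of the other coordinates, and fix $I\in\mathcal I$.

For $i\in T_0$, both values of the $i$-th letter occur in $\mathcal I$. So (7), with $\Phi=\Phi(I)$, has solutions $\xi^0$ for $\theta=0$ and $\xi^1$ for $\theta=1$. Put $v_i=\xi^0+\xi^1$, and put $v_i=0$ for $i\notin T_0$. If $i\in T_0$, $\delta_{Ei}\ge0$ and $j\in J(E,I)$, then

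$$
\varphi_j(v_i)=\varphi_j(\zeta_{E,i,0}+\zeta_{E,i,1})=s_j(o^E[i\to0])+s_j(o^E[i\to1]),
$$

because the two changes in $z$ cancel and $s_j(o^E)=0$. This proves (6). □

**Theorem 5.** *For fixed $r\ge1$ and $k\ge0$,*

$$
\lim_{n\to\infty}\frac{\log M(n,r,k)}{n}=\frac1{\lfloor k/r\rfloor+1}.
$$

*Proof.* Put $g=\lfloor k/r\rfloor+1$, so that $r(g+1)>p$. Theorem 1 gives the upper bound. For the lower bound, take $I,T_0,v_i$ from Lemma 4, and colour the linear forms by Lemma 3.

We claim that whenever $T\subset T_0$ meets at least $\rho$ classes, there are $r$ linear forms, $r$ indices in $T$ and a set $T'\subset T$ such that:

(i) the values of the forms on the $v_i$ with these indices make a nonsingular $r\times r$ matrix;

(ii) all $r$ forms vanish on $v_i$ for every $i\in T'$;

(iii) $|T\setminus T'|\le\gamma+(r+1)\varepsilon N$.

Select one index of $T$ in each of the first $\rho$ classes that $T$ meets. Given an $r$-subset of the selected indices, let $i$ be its largest element and $E$ the set of classes of the others. Then $\delta_{Ei}>0$. By (b) and (6), some $j\in J(E,I)$ has $\varphi_j(v_i)\ne0$. By (a) and (6), this form vanishes on the vectors of the other $r-1$ elements. Attach it to the subset, and give the subset its colour.

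By the choice of $\rho$, there are selected indices $i_1<\dots<i_{2r-1}$ all of whose $r$-subsets have the same colour. For $h=1,\dots,r$, let $\varphi^h$ be the form attached to $\{i_h,\dots,i_{h+r-1}\}$. The matrix of values of $\varphi^1,\dots,\varphi^r$ on $v_{i_r},\dots,v_{i_{2r-1}}$ is triangular with nonzero diagonal. This is (i).

Obtain $T'$ from $T$ by deleting the $\rho$ classes used and the supports of the $r$ forms. Then (ii) holds. The classes account for at most $2\varepsilon N$ indices. Every other $i\in T$ lies in a later class, so $\delta_{Ei}>0$ for the set $E$ belonging to $\varphi^1$. By Lemma 4, at most $\gamma$ of these indices are in the support of $\varphi^1$. The other $r-1$ forms have the colour of $\varphi^1$, so each removes at most $\varepsilon N$ further indices. This proves (iii).

Apply the claim repeatedly, starting from $T_0$. If it could be applied $g+1$ times, (i) and (ii) would give a nonsingular block triangular matrix of order $r(g+1)$. This is impossible, because its entries are values of linear forms on vectors of $\mathbb R^p$, so its rank is at most $p$.

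After at most $g$ steps, therefore, the remaining set meets fewer than $\rho$ classes and has at most $2\varepsilon N$ elements. By (iii),

$$
N-O(\log N)\le g\big(\gamma+(r+1)\varepsilon N\big)+2\varepsilon N .
$$

Since $\gamma=\log m+O(1)$, we obtain $\log m\ge N/g-(r+3)\varepsilon N-O(\log N)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

**Remark.** The lower bounds concern worst-case data and exact descriptions of $\Omega$. For a particular $c$ and $S$, a relaxation algorithm may generate far fewer inequalities. The method of [8] carries over to (2): in each row, a most violated inequality is found by choosing the smaller affine piece of each $\psi_i$ at the current point.

We close with a small example of Theorem 2. Let $n=6$, $r=2$, $k=1$, with $1\le x_i\le2$, $0\le y_i\le1$ and

$$
3(y_1+\dots+y_6)\ge\alpha_1,\qquad y_1+2y_2+\dots+6y_6\ge\alpha_2 .
$$

Here $\psi_i=\min\{z_i,1\}$. Expanding the two constraints directly gives $2(2^6-1)=126$ nonconstant inequalities, and the grouping of Theorem 1 would need a second auxiliary variable. In Lemma 1 we have $\nu=4$ and may take

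$$
\begin{pmatrix}3&3&3&3&3&3\\1&2&3&4&5&6\end{pmatrix}
=\begin{pmatrix}2&1&3&3&0&0\\0&0&3&4&2&3\end{pmatrix}
+\begin{pmatrix}1\\1\end{pmatrix}\begin{pmatrix}1&2&0&0&3&3\end{pmatrix}.
$$

System (2) becomes

$$
\begin{aligned}
\psi_1+2\psi_2+3\psi_5+3\psi_6-u&\ge0,\\
2\psi_1+\psi_2+3\psi_3+3\psi_4+u&\ge\alpha_1,\\
3\psi_3+4\psi_4+2\psi_5+3\psi_6+u&\ge\alpha_2,
\end{aligned}
$$

which expands to $3\cdot2^4=48$ linear inequalities with one auxiliary variable.
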